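\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\CATT}{\mathrm{CATT}}
\newcommand{\Dhat}{\widehat{D}}
\newcommand{\tsat}{\widehat{\tau}^{\,\mathrm{sat}}_{g,g+e}}

\title{Stacked Triple Differences from the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{hsieh} shows that each coefficient of the stacked triple-differences
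event-study regression estimates a positively weighted average of cohort
treatment effects at the same event-time. I give a short, self-contained proof.
The residual totals in each stack and period form a $2\times2$ table with zero
margins, so one number determines them. Taking the triple difference of the
residuals finds that number, and the normal equation for the treatment
coefficient then becomes the weighting formula. The proof needs no partialling
out, projection matrix, or matrix inverse. It covers leads and lags, arbitrary
cell sizes, and shared comparison groups.
\end{abstract}

\maketitle

\section{Motivation and Introduction}\label{sec:intro}

A triple-differences (DDD) design compares how the gap between eligible and
ineligible units changes in a group exposed to a policy with how it changes in
an unexposed group \citep{olden}. When groups adopt at different dates, a pooled
fixed-effects regression can weight some treatment effects negatively
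\citep{strezhnev}. \citet{hsieh} proposes pairing each adopting cohort with a
group that stays untreated during the event window, appending the resulting
stacks, and giving each stack its own group-by-time and eligibility-by-time
effects. The main result of that paper, Proposition~4.3, states that each
event-time coefficient is then a convex combination of the within-stack triple
differences. Its limit is a convex combination of cohort effects at that
event-time alone.

The only proof I know is the original one. It first solves a four-by-four system
for the within-stack regression. It then shows that the fixed-effects projection
is block diagonal and that the residualized event-time indicators are
orthogonal, and applies the Frisch--Waugh--Lovell (FWL) theorem. Finally, it
solves for the residualized indicator up to scale, finds the scale by
idempotence, and evaluates the FWL ratio.

This paper replaces those steps with one identity, obtained by looking at the
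residuals of the \emph{outcome}. Fix an event-time $e$ and a stack $g$. The
normal equations for the fixed effects force the residual totals in the four
cells to be
\[
\begin{array}{l|cc}
 & \text{eligible} & \text{ineligible}\\ \hline
\text{treated group} & \rho_g & -\rho_g\\
\text{comparison group} & -\rho_g & \rho_g
\end{array}
\]
for some number $\rho_g$. Divide by the cell sizes and take the difference in
differences. The fixed effects cancel, leaving $\rho_g/V_g=d_g-\widehat\tau_e$.
Here $d_g$ is the stack's triple difference, $\widehat\tau_e$ is the pooled
coefficient, and $1/V_g$ is the sum of the four reciprocal cell sizes. The
normal equation for $\widehat\tau_e$ is $\sum_g\rho_g=0$. Hence $\widehat\tau_e$
is the $V_g$-weighted mean of the $d_g$.

Two general methods lead to weighting formulas of this kind. The first is FWL, as
in the usual derivation of the variance weights of \citet{angrist}; see
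\citet{ghk}, and \citet{gardner} for stacked difference-in-differences. The
second is restricted least squares, which is related to the weighted means of
\citet{yates}; see \citet{lamotte} and, for staggered designs, \citet{bhowal}.
Both start from a general formula for the estimator. To apply it here, one must
still compute a residualized regressor or an inverse Gram matrix, and check that
different event-times separate. The argument above needs none of these steps.

The theorem and the formula for its weights are due to \citet{hsieh}, whose proof
finds the same sign pattern for the residualized treatment indicator. The pattern
is much older. \citet{bartlett} and \citet{norton} use margin-preserving
adjustments of $2\times2$ tables, summing to zero across tables, to fit
contingency tables with no three-factor interaction. My argument is a
least-squares counterpart of that device. Weights of the same form appear in the
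pooled log odds ratio of \citet{woolf}. The identification step is the standard
DDD argument \citep{olden,ortiz}. What I contribute is the shorter proof, whose
only outside input is the strong law of large numbers.

Section~\ref{sec:setup} gives the notation and assumptions.
Section~\ref{sec:regression} states the theorem and the identity behind it.
Section~\ref{sec:identification} states the identification result. Complete
proofs are in the appendices.

\section{Setup and Assumptions}\label{sec:setup}

\subsection{Notation}

There are $n$ units and a fixed number $T$ of periods. Unit $i$ has an adoption
date $S_i\in\calS\subseteq\{2,\dots,T\}\cup\{\infty\}$ and an eligibility status
$Q_i\in\{0,1\}$. Let $\calG=\calS\setminus\{\infty\}$. Its potential outcome is
$Y_{i,t}(g)$ if first treated in period $g$, and $Y_{i,t}(\infty)$ if never
treated. Ineligible units are unaffected by the policy, so the observed outcome
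is
\begin{equation}\label{eq:observed}
Y_{i,t}=Q_i\,Y_{i,t}(S_i)+(1-Q_i)\,Y_{i,t}(\infty).
\end{equation}
The average effect for cohort $g$ at event-time $e$ is
\[
\CATT(g,e)=\E\bigl[Y_{i,g+e}(g)-Y_{i,g+e}(\infty)\mid S_i=g,\ Q_i=1\bigr].
\]

Fix $L\ge1$ and $K\ge0$. For each $g\in\calG$, choose a comparison group
$g_c=g_c(g)\in\calS$ with $g_c>g+K$. \emph{Stack $g$} consists of the units with
$S_i\in\{g,g_c\}$, observed over the window
$\calT_g=\{g-L,\dots,g+K\}\cap\{1,\dots,T\}$. This window contains $g-1$. A unit
may belong to several stacks. Let $\calG(e)=\{g\in\calG:g+e\in\calT_g\}$.

For $g\in\calG(e)$, \emph{block $(g,e)$} consists of the rows of stack $g$ in
period $g+e$. Its outcome and treatment indicator are
\[
\Delta Y_i^{g,e}=Y_{i,g+e}-Y_{i,g-1},\qquad R_i^g=\one\{S_i=g,\ Q_i=1\}.
\]
The block has four cells, indexed by $(s,q)\in\{g,g_c\}\times\{0,1\}$. Suppress
the block index and write $n_{s,q}$ for their sizes and $\overline Z_{s,q}$ for
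the cell means of a variable $Z$. When all four cells are nonempty, define
\begin{align}
\Dhat_{g,e}[Z]&=\overline Z_{g,1}-\overline Z_{g,0}
 -\overline Z_{g_c,1}+\overline Z_{g_c,0},\label{eq:contrast}\\
V_{g,e}&=\Bigl(\frac1{n_{g,1}}+\frac1{n_{g,0}}
 +\frac1{n_{g_c,1}}+\frac1{n_{g_c,0}}\Bigr)^{-1}.\label{eq:V}
\end{align}
Let $D_g[Z]$ be the contrast \eqref{eq:contrast} with
$\E[Z_i\mid S_i=s,Q_i=q]$ in place of $\overline Z_{s,q}$.

\subsection{Identification Assumptions}

\begin{assumption}[Sampling and Overlap]\label{as:sampling}
The vectors $(Y_{i,1},\dots,Y_{i,T},S_i,Q_i)$ are i.i.d., with
$\E|Y_{i,t}|<\infty$ for every $t$. Moreover,
$p_{s,q}\equiv\Prob(S_i=s,Q_i=q)>0$ for all $s\in\calS$ and $q\in\{0,1\}$.
\end{assumption}

\begin{assumption}[No Anticipation]\label{as:na}
If $g\in\calG$ and $t<g$, then $Y_{i,t}(g)=Y_{i,t}(\infty)$ almost surely.
\end{assumption}

\begin{assumption}[Parallel Changes-in-Trends]\label{as:pct}
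If $g\in\calG$ and $t-1,t\in\calT_g$, then $Y_{i,t}(\infty)-Y_{i,t-1}(\infty)$
has a finite mean in each cell of stack $g$, and
\[
D_g\bigl[Y_{t}(\infty)-Y_{t-1}(\infty)\bigr]=0.
\]
\end{assumption}

These conditions ask no more than Assumptions~2.1--2.6 of \citet{hsieh}. The
no-spillover condition there is part of \eqref{eq:observed}, and admissibility is
what allows $g_c$ to be chosen. I need neither second moments nor the separate
assumption on limiting stack shares.

\section{What Does Stacked OLS Estimate?}\label{sec:regression}

\subsection{The Stacked Regression and Its Target}

The stacked event-study regression is fitted by OLS to all blocks at once:
\begin{equation}\label{eq:stacked}
\Delta Y_i^{g,e}=\lambda^{g,e}_{S_i}+\eta^{g,e}_{Q_i}+\tau_eR_i^g
 +\varepsilon_i^{g,e},\qquad \tau_{-1}=0.
\end{equation}
The terms $\lambda$ and $\eta$ are the stack-by-group-by-time and
stack-by-eligibility-by-time effects. Fitting \eqref{eq:stacked} to block $(g,e)$
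alone gives the \emph{saturated within-stack regression}. Denote its coefficient
on $R^g$ by $\tsat$.

\begin{theorem}[{\citealp[Proposition~4.3]{hsieh}}]\label{thm:main}
Fix $e\in\{-L,\dots,K\}\setminus\{-1\}$ with $\calG(e)\neq\emptyset$.
\begin{enumerate}
\item[(a)] Suppose that every block $(g,e)$, $g\in\calG(e)$, has four nonempty
cells. Then every least-squares solution of \eqref{eq:stacked} satisfies
\begin{equation}\label{eq:main}
\widehat\tau_e=\sum_{g\in\calG(e)}w_g(e)\,\tsat,\qquad
w_g(e)=\frac{V_{g,e}}{\sum_{h\in\calG(e)}V_{h,e}}.
\end{equation}
The weights are strictly positive and sum to one. Moreover,
$\tsat=\Dhat_{g,e}[\Delta Y^{g,e}]$, and $V_{g,e}$ is the residual sum of squares
from regressing $R^g$ on the fixed effects in block $(g,e)$.

\item[(b)] Under Assumptions~\ref{as:sampling}--\ref{as:pct}, with probability
one, the hypothesis of (a) holds for all large $n$, and
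\[
w_g(e)\to w_g^*(e)\equiv\frac{v_g}{\sum_{h\in\calG(e)}v_h}>0,\qquad
\widehat\tau_e\to\sum_{g\in\calG(e)}w_g^*(e)\,\CATT(g,e),
\]
where
$v_g=(p_{g,1}^{-1}+p_{g,0}^{-1}+p_{g_c,1}^{-1}+p_{g_c,0}^{-1})^{-1}$.
In particular, $\widehat\tau_e-\sum_g w_g(e)\,\CATT(g,e)\to0$.
\end{enumerate}
\end{theorem}

Thus each stack is weighted in proportion to the harmonic mean of its four cell
sizes. No cohort receives a negative weight, and effects at other event-times
receive weight zero. The last assertion of (a) shows that these are the FWL
weights of the original statement.

\subsection{The Residual Identity}

All of part (a) follows from one fact about a single block.

\begin{lemma}[Zero Margins]\label{lem:margin}
Suppose block $(g,e)$ has four nonempty cells. For any variable $Z$ and any
numbers $\lambda_s,\eta_q,\tau$, put
$u_i=Z_i-\lambda_{S_i}-\eta_{Q_i}-\tau R_i^g$. If $u$ sums to zero within each
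group and within each eligibility class of the block, then
\begin{equation}\label{eq:identity}
\sum_i R_i^g u_i=V_{g,e}\bigl(\Dhat_{g,e}[Z]-\tau\bigr),
\end{equation}
where the sum is over the rows of the block.
\end{lemma}

The hypothesis is exactly the set of normal equations for the block's fixed
effects. The lemma therefore applies to OLS residuals whether $\tau$ is fitted
across stacks, fitted within one stack, or set to zero. These three cases give
the three assertions of Theorem~\ref{thm:main}(a).

\begin{remark}[Missing rows]
Part (a) assumes no relation between the rows of different blocks. It therefore
also holds in an unbalanced panel, with $n_{s,q}$ counting the rows present in
each block. Part (b), like the original limit result, is stated for a sampling
assumption under which complete outcome paths are observed.~$\diamondsuit$
\end{remark}

\section{Identification}\label{sec:identification}

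Part (b) needs one further fact: the population triple difference equals the
cohort effect.

\begin{prop}[Identification]\label{prop:id}
Under Assumptions~\ref{as:sampling}--\ref{as:pct}, for every
$e\in\{-L,\dots,K\}$ and $g\in\calG(e)$,
\[
D_g[\Delta Y^{g,e}]=\CATT(g,e).
\]
\end{prop}

For $e\ge0$ this is Theorem~5.1 of \citet{hsieh}. For $e<0$ the right side is
zero by Assumption~\ref{as:na}, so Theorem~\ref{thm:main} also shows that every
lead coefficient converges to zero, however heterogeneous the later effects are.

\appendix

\section{Proof of the Regression Results}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $\rho=\sum_iR_i^gu_i$ be the total of $u$ in cell $(g,1)$. The zero margins
force the totals in cells $(g,0)$, $(g_c,1)$, and $(g_c,0)$ to be $-\rho$,
$-\rho$, and $\rho$. These signs match those in \eqref{eq:contrast}, so
$\Dhat_{g,e}[u]=\rho/V_{g,e}$. On the other hand, $\lambda$ and $\eta$ cancel in
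\eqref{eq:contrast} and $\Dhat_{g,e}[R^g]=1$, so
$\Dhat_{g,e}[u]=\Dhat_{g,e}[Z]-\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take any least-squares solution of \eqref{eq:stacked}, with residuals
$u_i^{g,e}$. The first-order conditions for $\lambda_s^{g,e}$ and $\eta_q^{g,e}$
give zero margins in block $(g,e)$. The first-order condition for $\tau_e$,
followed by Lemma~\ref{lem:margin}, gives
\begin{equation}\label{eq:foc}
0=\sum_{g\in\calG(e)}\sum_iR_i^gu_i^{g,e}
 =\sum_{g\in\calG(e)}V_{g,e}
 \bigl(\Dhat_{g,e}[\Delta Y^{g,e}]-\widehat\tau_e\bigr).
\end{equation}
For the regression on block $(g,e)$ alone, this equation has a single term and
yields $\tsat=\Dhat_{g,e}[\Delta Y^{g,e}]$. Since every $V_{g,e}$ is positive,
solving \eqref{eq:foc} for $\widehat\tau_e$ gives \eqref{eq:main}, with positive
weights that sum to one.

Finally, let $r$ be the residual from regressing $R^g$ on the fixed effects in
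the block. It has zero margins, so it is orthogonal to the fitted values $R^g-r$.
Lemma~\ref{lem:margin}, with $Z=R^g$ and $\tau=0$, gives
$\sum_ir_i^2=\sum_iR_i^gr_i=V_{g,e}$.
\end{proof}

\section{Proof of the Identification and Limit Results}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Both $g-1$ and $g+e$ precede $g_c$, and $g-1$ precedes $g$. Hence
\eqref{eq:observed} and Assumption~\ref{as:na} give, almost surely for units in
stack $g$,
\[
\Delta Y_i^{g,e}=\bigl[Y_{i,g+e}(\infty)-Y_{i,g-1}(\infty)\bigr]
 +R_i^g\bigl[Y_{i,g+e}(g)-Y_{i,g+e}(\infty)\bigr].
\]
Up to sign, the first term is a sum of one-period changes within $\calT_g$. By
Assumption~\ref{as:pct}, it has finite cell means and its contrast $D_g$ is zero.
The second term then has finite cell means too. It vanishes outside cell $(g,1)$,
so its contrast is its mean in that cell, which is $\CATT(g,e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
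By the strong law of large numbers, almost surely and for all of the finitely
many cells at once, $n_{s,q}/n\to p_{s,q}>0$ and the cell means of
$\Delta Y^{g,e}$ converge to their population values. This uses no independence
across stacks. Hence all cells are eventually nonempty, $V_{g,e}/n\to v_g>0$, and
\[
\tsat=\Dhat_{g,e}[\Delta Y^{g,e}]\to D_g[\Delta Y^{g,e}]=\CATT(g,e)
\]
by part (a) and Proposition~\ref{prop:id}. Taking limits in \eqref{eq:main}
completes the proof.
\end{proof}

\end{document}
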